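\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{mathrsfs}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\hull}{\operatorname{hull}}
\newcommand{\dist}{\operatorname{dist}}

\title{Legal maps can be far from convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kueng, Mixon and Villar require a legal redistricting to give the voters of different districts disjoint convex hulls.
Such hulls need not extend to convex districts, and in this note, we ask how close to convex the districts can be made.
We prove that if the state is convex and each of $k$ districts must contain the hull of its own voters, then the best convex hull score that can be guaranteed to every district has order $(\log k)/k$.
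This allows noncontiguous districts; for contiguous ones, the order is between $1/k$ and $(\log k)/k$.
We also find the optimal order when the hulls and the state are fat, and when every hull has large area.
The upper bounds come from subdividing a pinwheel, and the logarithmic lower bound rests on an inequality of Rogers and Shephard.
\end{abstract}

\section{Introduction}

A redistricting plan divides both people and land.
Population balance and election outcomes depend only on how the people are divided, whereas compactness is judged from the land.
Two common measures of compactness are the Reock score\footnote{The Reock score~\cite{Reock} of a set is the fraction of its smallest enclosing disk that it occupies.} and the convex hull score.\footnote{The convex hull score~\cite{Niemi} of a set is the fraction of its convex hull that it occupies.}

In their proof that fair redistricting is $\mathsf{NP}$-hard, Kueng, Mixon and Villar~\cite{KMV} replace the convex hull score with a condition on people alone: the voters of different districts must have disjoint convex hulls.
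They motivate this by asserting that the condition holds exactly when the voters can be divided by convex districts, which have the perfect score of $1$.
Their hardness theorem does not depend on this assertion, but only one direction of it is true.
When disjoint hulls are arranged in a pinwheel, there can be land in the middle that no convex district is able to reach.

This obstruction is well known in discrete geometry.
Edelsbrunner, Robison and Shen~\cite{ERS} studied how disjoint convex sets can be grown into non-overlapping convex polygons, and Pinchasi~\cite{Pinchasi} showed that once no further growth is possible, the remaining holes are convex.
The closest work to ours is by Akopyan and Segal-Halevi~\cite{AS}, who cut a convex cake without harming any of its $k\geq3$ convex toppings.
They prove that if the pieces must be convex, then $2k-5$ additional blank pieces are always enough and sometimes necessary.
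They also observe that a polygonal cake with polygonal toppings needs no blanks if the pieces may be arbitrary polygons.

A map maker can neither add empty districts nor ignore their shape, and so these results leave the following question, which does not seem to have been asked:
If the voters have been divided into groups with disjoint hulls, what convex hull score can be guaranteed when the land is divided?

We treat the hulls as toppings, meaning each district must contain the hull of its own voters, as a convex district would.
A score of $1/k$ is then easy to achieve by giving all of the unclaimed land to the largest hull.
In this work, we prove that one can always do better by a factor of order $\log k$ (if districts need not be contiguous), and that no further improvement is possible in general.
We then measure the effect of three possible remedies:
\begin{itemize}
\item if the state is fat and the hulls have Reock score at least $\rho$, the best guarantee has order $\sqrt{\rho}$,
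\item if every hull has area of order $1/k$ relative to the state, it has order $1/\sqrt{k}$, and
\item if every district may give away a fraction $\beta\leq\frac12$ of its hull, its order is between $\beta$ and $\beta\log(1/\beta)$.
\end{itemize}
These three bounds hold with or without contiguity.
Each of our bad examples can be made the only legal and fair partition, in the sense of~\cite{KMV}, of some electorate.

\section{Main result}

We write $[n]:=\{1,\ldots,n\}$, and $|A|$ denotes the area of a region $A$ or the size of a finite set $A$.
Logarithms are natural.
A \textbf{state} is a compact convex set $S\subseteq\mathbb{R}^2$ with nonempty interior.
Voter $i\in[n]$ lives at a point $\mathsf{loc}(i)\in\mathbb{Q}^2$ in the interior of $S$ and has a preference $\mathsf{pref}(i)\in\{0,1\}$.
Given a partition $D_1\sqcup\cdots\sqcup D_k=[n]$ into $k\geq2$ nonempty parts, we call $C_l:=\hull(\mathsf{loc}(D_l))$ the \textbf{core} of $D_l$.
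For parameters $\gamma\in(0,1)$, $d>0$ and $m$, the conditions of~\cite{KMV} are as follows:
\begin{itemize}
\item[(F1)] every $|D_l|$ differs from $\frac nk$ by at most $\gamma\frac nk$,
\item[(F2)] the cores are pairwise disjoint,
\item[(F3)] every core has diameter at most $d$,
\item[(F4)] preference $1$ has a strict majority in at least $m$ parts.
\end{itemize}
A partition is \textbf{legal} if (F1)--(F3) hold, and \textbf{fair} if (F4) holds.

\begin{definition}\
\begin{itemize}
\item[(a)]
A \textbf{drawing} of $D_1\sqcup\cdots\sqcup D_k=[n]$ is a partition $\mathscr{D}_1\sqcup\cdots\sqcup\mathscr{D}_k=S$ into measurable districts of positive area such that $\mathsf{loc}(D_l)\subseteq\mathscr{D}_l$ for every $l$.
\item[(b)]
The \textbf{score} of a drawing is $\min_{l}|\mathscr{D}_l|/|\hull(\mathscr{D}_l)|$.
\item[(c)]
A drawing is \textbf{faithful} if $C_l\subseteq\mathscr{D}_l$ for every $l$, and it is $\beta$-\textbf{faithful} if $|C_l\setminus\mathscr{D}_l|\leq\beta|C_l|$ for every $l$.
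\item[(d)]
A drawing is \textbf{contiguous} if every $\mathscr{D}_l$ is path-connected.
\end{itemize}
\end{definition}

All of these notions are invariant under invertible affine maps.
In the following theorem, the $o(1)$ terms depend only on $k$.

\begin{theorem}
\label{thm.main}
In any state, every partition into $k$ parts that satisfies (F2) has a faithful drawing with score at least
\[
\Big(\frac1{12}-o(1)\Big)\frac{\log k}{k},
\]
as well as a contiguous faithful drawing with score at least $1/k$.
Conversely, for every $k\geq3$, $\gamma$ and $d$, there is a legal partition into $k$ parts in a triangular state for which every faithful drawing has score at most
\[
\big(3+o(1)\big)\frac{\log k}{k}.
\]
\end{theorem}

In words, the disjointness of the cores can leave some district with only a vanishing share of its convex hull.
Our second theorem describes what additional assumptions can buy.

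\begin{theorem}
\label{thm.remedies}
Among partitions that satisfy (F2), the following hold.
\begin{itemize}
\item[(a)]
If the state has Reock score at least $\rho_0$ and every core has Reock score at least $\rho>0$, then there is a contiguous faithful drawing with score at least $\rho_0\sqrt{\rho}/121$.
For every $\rho\in(0,\frac19]$, there is such a partition in an equilateral triangle for which every faithful drawing has score at most $40\sqrt\rho$.
\item[(b)]
If every core has area at least $\theta|S|/k$ with $\theta>0$, then there is a contiguous faithful drawing with score at least $\sqrt{\theta/k}/1000$.
For every $k$ divisible by $3$, there is such a partition with $\theta=\frac56$ for which every faithful drawing has score at most $16/\sqrt k$.
\item[(c)]
For every $\beta\in(0,\frac12]$, every partition has a contiguous $\beta$-faithful drawing with score at least $\beta$, and there is a partition for which every $\beta$-faithful drawing has score at most $400\beta\log(1/\beta)$.
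\end{itemize}
\end{theorem}

Part (a) explains the role of (F3): a core of area $a$ and diameter at most $d$ has Reock score at least $a/(\pi d^2)$.
Part (b) describes what (F1) offers when the cores are equally densely populated and fill a fixed share of the state.
Part (c) shows that Theorem~\ref{thm.main} depends on faithfulness, since a score of $\frac12$ is always possible without it.
However, any guarantee that is independent of $k$ must allow some district to lose a fixed fraction of the land between its own voters.

We begin by showing how to turn polygons into electorates.
We then construct the bad examples, prove the covering lemma behind the lower bound in Theorem~\ref{thm.main}, and finish with the contiguous drawings.

\begin{lemma}
\label{lem.voters}
Let $C_1,\ldots,C_k$ be disjoint convex polygons with rational vertices and diameter at most $d$, and take $m=k$.
There exist $n$, $\mathsf{loc}$ and $\mathsf{pref}$ for which exactly one partition into $k$ parts (up to relabeling) is legal and fair, and its cores are $C_1,\ldots,C_k$.
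\end{lemma}

\begin{proof}
As in~\cite{KMV}, we place voters in towns, with one town at each vertex.
The \textit{margin} of a set of voters is the number with preference $1$ minus the number with preference $0$.
Call one town of each polygon its capital, and give the other towns the distinct margins $(k+1)^1,(k+1)^2,\ldots$.
Give each capital the margin that makes its polygon's total equal to $1$.
Every polygon then has an odd population, so we can equalize these populations by adding pairs of opposing voters.
The partition into polygons is now legal and fair.

In any legal and fair partition, each part is a union of towns by (F2).
Each part also has margin exactly $1$, since the $k$ margins are positive integers that sum to $k$.
A part with $g$ capitals has margin $g+\sum_{i\geq1}e_i(k+1)^i$, where $e_i\in\{-1,0,1\}$ is the indicator that the part contains the $i$th non-capital town minus the indicator that it contains that town's capital.
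Reducing modulo $k+1$ gives $g=1$.
Then $\sum_ie_i(k+1)^i=0$, which forces every $e_i$ to vanish.
Thus, the part consists of the towns of one polygon.
\end{proof}

Since rescaling does not affect any score, it now suffices to describe the cores of our bad examples.
(The large populations in Lemma~\ref{lem.voters} are only used for uniqueness.
For legality, our examples need just one voter per vertex.)

Every example subdivides the classical dissection of a triangle by three cevians; see Figure~\ref{fig.pinwheel}.
Fix $M\geq1$ and a triangle $H$ with vertices $Q_1,Q_2,Q_3$, indexed modulo $3$.
Put $P_j:=Q_j+M(Q_j-Q_{j-1})$, and let $S$ be the triangle $P_1P_2P_3$.
Then $S$ is tiled by $H$ and the three \textbf{wings} $W_j:=\hull\{Q_j,P_j,P_{j+1}\}$.
When working in $W_j$, we use the affine coordinates $(u,v)$ in which
\[
Q_{j-1}=(-1,0),\qquad Q_j=(0,0),\qquad Q_{j+1}=(0,1).
\]
In these coordinates, the centroid of $H$ is $z=(-\frac13,\frac13)$, and
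\[
P_j=(M,0),\qquad P_{j+1}=(0,M+1),\qquad P_{j-1}=(-M-1,-M).
\]
All three coordinate systems give the same areas, namely $|H|=\frac12$ and $|W_j|=\frac12M(M+1)$.
A \textbf{fan} is a subdivision of a wing into triangles with vertices $(s,0)$, $(t,0)$ and $(0,M+1)$, where the intervals $[s,t]$ tile $[0,M]$.

\begin{figure}
\begin{center}
\begin{tikzpicture}[x={(0.6cm,0cm)},y={(-0.3cm,0.52cm)}]
\fill[black!30] (-1,0)--(0,0)--(0,1)--cycle;
\foreach \s in {0,0.25,0.68,1.43,2.73,5}{
  \draw (0,6)--(\s,0);
  \draw (-6,-5)--(0,{1+\s});
  \draw (5,0)--({-1-\s},{-\s});
}
\node[right] at (5,0) {$P_1$};
\node[above] at (0,6) {$P_2$};
\node[below] at (-6,-5) {$P_3$};
\end{tikzpicture}
\end{center}
\caption{\label{fig.pinwheel}
Three fans around the shaded triangle $H$, with $M=5$ and $k=15$.
The cores are obtained by shrinking the white triangles slightly.
When $k$ and $M$ are large, each core is much thinner than its distance to the center and much longer than $H$.}
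\end{figure}

\begin{lemma}
\label{lem.fans}
Subdivide each wing into a fan, and let $\tau$ be the maximum of
\[
\frac{(t-s)(M+1)+1}{(s+\frac13)M}
\]
over the resulting triangles.
Choose a core in the interior of each triangle.
If the cores are sufficiently close to their triangles, then every faithful drawing has score less than $\tau$.
\end{lemma}

\begin{proof}
Some district $\mathscr{D}_l$ contains $z$.
It avoids the other cores, and its hull contains both $C_l$ and $z$.
Hence, the score is at most
\begin{equation}
\label{eq.ratio}
\frac{|C_l|+|S\setminus\bigcup_iC_i|}{|\hull(C_l\cup\{z\})|}.
\end{equation}
Suppose for a moment that the cores are the triangles themselves.
Then the numerator is $\frac12(t-s)(M+1)+\frac12$.
The denominator is at least the area of the triangle with vertices $z$, $(s,0)$ and $(0,M+1)$, which is
\[
\tfrac12\big((s+\tfrac13)(M+\tfrac23)+\tfrac19\big)>\tfrac12(s+\tfrac13)M.
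\]
So \eqref{eq.ratio} is less than $\tau$ for every $l$, and by continuity, this persists for nearby cores.
\end{proof}

In particular, we may take the cores to be triangles with rational vertices.
For the upper bound in Theorem~\ref{thm.main}, put $M=k$ and give each fan $q\in\{\lfloor k/3\rfloor,\lceil k/3\rceil\}$ triangles, for a total of $k$.
Use the breakpoints $0=s_0<\cdots<s_q=M$ defined by $s_i+\frac13=\frac13(3M+1)^{i/q}$.
Then
\[
\tau\leq\Big((3k+1)^{1/\lfloor k/3\rfloor}-1\Big)\Big(1+\frac1k\Big)+\frac3k=\big(3+o(1)\big)\frac{\log k}{k}.
\]

For Theorem~\ref{thm.remedies}(b), put $M=\sqrt{k/3}$ and use $k/3$ intervals of length $1/M$ in each fan.
Then $\tau\leq9/M<16/\sqrt k$.
The triangles have equal area and fill at least $\frac67$ of $S$, so the cores can be given area at least $\frac56|S|/k$.
If $H$ is equilateral, then so is $S$.
By comparing with the disk circumscribed about $S$, every core then has Reock score at least $\frac{5}{6k}\cdot\frac{3\sqrt3}{4\pi}>\frac1{3k}$.
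Taking $k=3\lfloor\frac1{9\rho}\rfloor\in[\frac1{6\rho},\frac1{3\rho}]$ gives the upper bound in Theorem~\ref{thm.remedies}(a).

For Theorem~\ref{thm.remedies}(c), we need shorter cores, since a long core can give away a lot of land without losing a large fraction of its area.
We make each core just long enough to span a large triangle with $z$.
Take $H$ to have rational vertices, fix an integer $M\geq80/\beta$, and put $w:=1/(6M)$.
For $0\leq u\leq M-1$, the height of a wing at $u$ satisfies
\[
h(u):=(M+1)\Big(1-\frac uM\Big)\geq M-u\geq\frac{M}{u+1}.
\]
For each $s\in\{0,w,2w,\ldots,M-1-w\}$, we may therefore cut the column $[s,s+w]\times[0,h(s+w)]$ into rectangles of width $w$ and height between $\frac{M}{s+2}$ and $\frac{2M}{s+2}$.
Do this in all three wings.
In each wing, the rectangles miss a tip of area at most $1$ and a staircase of area at most $Mw=\frac16$.
The left side of each rectangle spans with $z$ a triangle of area at least $\frac12(s+\frac13)\frac M{s+2}\geq\frac M{12}$.
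After shrinking the rectangles slightly, we obtain disjoint cores with rational vertices such that
\begin{equation}
\label{eq.bricks}
|C_l|\leq1,\qquad\Big|S\setminus\bigcup_iC_i\Big|\leq5,\qquad|\hull(C_l\cup\{z\})|\geq\frac M{13}.
\end{equation}

\begin{lemma}
\label{lem.bricks}
For these cores, every $\beta$-faithful drawing has score at most $400\beta\log(1/\beta)$.
\end{lemma}

\begin{proof}
Let $\mathscr{D}$ be the district that contains $z$, and let $K$ be the closure of its hull.
Since $\mathscr{D}$ contains its voters, $K$ contains its core, and so $|K|\geq M/13$.
By \eqref{eq.bricks}, the part of $\mathscr{D}$ outside the other cores has area at most $6\leq\beta|K|$.

Now fix a wing, and let $a$ be the area that $\mathscr{D}$ takes from other cores in that wing.
We may assume $a>0$.
Let $I_s$ be the projection of $K\cap([s,s+w]\times\mathbb{R})$ to the $v$-axis, and let $\lambda_s$ be its length.
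In column $s$, the district occupies area at most $w\lambda_s$.
Also, the rectangles of this column that meet $K$ have total height at most $\lambda_s+\frac{4M}{s+2}$, and the district takes at most a $\beta$ fraction of any other core.
Writing $b:=4\beta M$, we get
\begin{equation}
\label{eq.taken}
a\leq\beta\sum_sw\lambda_s+\sum_sw\min\Big\{\lambda_s,\frac b{s+2}\Big\}.
\end{equation}

The convex set $K':=K+([-w,w]\times\{0\})$ contains every $[s,s+w]\times I_s$.
Since $S$ has vertical extent $2M+1$, it follows that
\[
\sum_sw\lambda_s\leq|K'|\leq|K|+2w(2M+1)\leq2|K|.
\]
Put $\Lambda:=\max_s\lambda_s$, and let $X$ be the largest $s$ with $\lambda_s>0$.
Then $K'$ has a vertical chord of length $\Lambda$, and since it contains $z$, its horizontal extent is at least $X+\frac13$.
Hence $|K'|\geq\frac12\Lambda(X+\frac13)$, which gives $\Lambda(X+2)\leq24|K|$.
The second sum in \eqref{eq.taken} is therefore at most
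\[
\int_0^{X+2}\min\Big\{\Lambda,\frac bt\Big\}\,dt
\leq\int_0^{X+2}\frac{2b}{t+b/\Lambda}\,dt
\leq2b\log\Big(1+\frac{24|K|}b\Big).
\]
The function $t\mapsto t\log(1+24/t)$ is increasing and $b/|K|\leq52\beta$, and so
\[
\frac a{|K|}\leq2\beta+104\beta\log\Big(1+\frac1{2\beta}\Big)\leq2\beta+104\beta\log(1/\beta).
\]
Summing over the three wings gives $|\mathscr{D}|/|K|\leq7\beta+312\beta\log(1/\beta)\leq400\beta\log(1/\beta)$.
\end{proof}

Next, we turn to the lower bound in Theorem~\ref{thm.main}.
If there is plenty of unclaimed land, then one district can take all of it.
Otherwise, the cores nearly fill the neighborhoods of any given point at logarithmically many scales.
We will show that a core that cannot afford to reach this point contributes little, even when its contributions are summed over all scales.
We use the planar case of the following inequality, in which $A-B:=\{a-b:a\in A,\,b\in B\}$.

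\begin{proposition}[Rogers--Shephard~\cite{RS}]
\label{prop.rs}
For convex bodies $A,B\subseteq\mathbb{R}^N$, with $|\cdot|$ denoting volume,
\[
|A\cap B|\cdot|A-B|\leq\binom{2N}{N}|A|\,|B|.
\]
\end{proposition}

\begin{lemma}
\label{lem.cover}
Suppose convex bodies $C_1,\ldots,C_k\subseteq S$ cover all but at most a fraction $\eta>0$ of the area of $S$.
Let $\mu\in(0,1)$ satisfy $T:=\log(\mu/\sqrt\eta)-\frac12>0$.
Then there are convex sets $K_l\supseteq C_l$ that cover $S$ such that
\[
|K_l|\leq\frac{1+6k/T}{(1-\mu)^2}\,|C_l|\qquad\text{for every }l\in[k].
\]
\end{lemma}

\begin{proof}
For $x\in S$ and $\lambda\in(0,1]$, put $S_\lambda(x):=(1-\lambda)x+\lambda S$.
These subsets of $S$ increase with $\lambda$ and have area $\lambda^2|S|$.
By Minkowski's theorem on mixed areas, $|C_l-\lambda S|$ is a quadratic polynomial in $\lambda\geq0$ with positive coefficients and constant term $|C_l|$.
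Define $r_l>0$ by $|C_l-r_lS|=(1+6k/T)|C_l|$.
Since the polynomial is convex,
\begin{equation}
\label{eq.growth}
|C_l-\lambda S|\geq\frac{\lambda}{r_l}\cdot\frac{6k}T\,|C_l|\qquad\text{for }\lambda\geq r_l.
\end{equation}
Put $t_l:=\min\{r_l,\mu\}$ and
\[
K_l:=\{x\in S:S_{t_l}(x)\cap C_l\neq\emptyset\}=S\cap\frac{C_l-t_lS}{1-t_l}.
\]
This set is convex, contains $C_l$, and satisfies the claimed area bound.

Suppose some $x\in S$ lies in no $K_l$, and put $g_l(\lambda):=|C_l\cap S_\lambda(x)|/|S_\lambda(x)|$.
Then $g_l(\lambda)=0$ for $\lambda\leq t_l$.
For $r_l\leq\lambda\leq\mu$, Proposition~\ref{prop.rs} and \eqref{eq.growth} give
\[
g_l(\lambda)\leq\frac{6|C_l|}{|C_l-\lambda S|}\leq\frac Tk\cdot\frac{r_l}\lambda.
\]
Since $\int_{r_l}^\infty r_l\lambda^{-2}\,d\lambda=1$, we conclude that $\int_0^\mu g_l(\lambda)\frac{d\lambda}\lambda<T/k$ for every $l$.
On the other hand, the bodies miss at most a fraction $\eta/\lambda^2$ of $S_\lambda(x)$, and so
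\[
\sum_{l=1}^k\int_0^\mu g_l(\lambda)\frac{d\lambda}\lambda
\geq\int_{\sqrt\eta}^\mu\Big(1-\frac\eta{\lambda^2}\Big)\frac{d\lambda}\lambda
\geq\log\frac\mu{\sqrt\eta}-\frac12=T.
\]
This is a contradiction.
\end{proof}

To apply the lemma, first replace each core of area zero with a slightly larger convex polygon, keeping the cores disjoint and in the interior of $S$.
Put $U:=S\setminus\bigcup_lC_l$ and $\eta:=(\log k)/k$.
If $|U|\geq\eta|S|$, then giving all of $U$ to one district yields a score of at least $\eta$.
Otherwise, for large $k$, apply Lemma~\ref{lem.cover} with $\mu=1/\log k$, for which $T=(\frac12-o(1))\log k$.
Give each point of $U$ to the first $l$ for which $K_l$ contains it.
Then $C_l\subseteq\mathscr{D}_l\subseteq K_l$, and so
\[
\frac{|\mathscr{D}_l|}{|\hull(\mathscr{D}_l)|}\geq\frac{|C_l|}{|K_l|}\geq\Big(\frac1{12}-o(1)\Big)\frac{\log k}k.
\]

It remains to produce the contiguous drawings.
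Keep the enlarged cores, order them so that $C_1$ has the largest area, and let $\beta\in[0,\frac12]$.
For $l\geq2$, pick an interior point $p_l$ of $C_l$.
Let $\mathscr{D}_l$ consist of the copy of $C_l$ scaled by $\sqrt{1-\beta}$ about $p_l$, together with the segments from $p_l$ to the voters in $D_l$.
Its hull lies in $C_l$, so its convex hull score is at least $1-\beta\geq\frac12$.
Let $\mathscr{D}_1$ be the rest of $S$.
It is path-connected, since we have removed finitely many disjoint star-shaped polygonal sets from the interior of $S$.
Moreover,
\[
\frac{|\mathscr{D}_1|}{|S|}\geq1-(1-\beta)\Big(1-\frac1k\Big)\geq\max\Big\{\beta,\frac1k\Big\}.
\]
This completes the proof of Theorem~\ref{thm.remedies}(c), and taking $\beta=0$ completes the proof of Theorem~\ref{thm.main}.

For Theorem~\ref{thm.remedies}(a), we arrange that a district that reaches distance $r$ from its core also receives unclaimed land of area comparable to $r^2$.
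We select this land as in Vitali's covering lemma, and we distribute the rest with an additively weighted Voronoi diagram.

\begin{lemma}
\label{lem.vitali}
Suppose $S$ has Reock score at least $\rho_0$, and the cores are disjoint and have positive area.
Then there is a contiguous faithful drawing such that for every $l$, there exists $t>0$ for which $\mathscr{D}_l$ lies within distance $5t$ of $C_l$ and $|\mathscr{D}_l|\geq\frac\pi4\rho_0t^2$.
\end{lemma}

\begin{proof}
Let $A_l$ be the closed $\delta$-neighborhood of $C_l$.
Choose $\delta>0$ so that these sets are disjoint, they lie in the interior of $S$, and $\pi\delta^2\leq\min_l|C_l|$.
Let $F$ be $S$ with the interiors of the $A_l$ removed.
The shortest-path distance $\dist_F$ within $F$ is finite, continuous and attained.
For $x\in F$, let $r(x)$ be the Euclidean distance from $x$ to $\bigcup_lA_l$.

Select points $x_1,x_2,\ldots$ of $F$ in turn, writing $r_i:=r(x_i)$.
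At each step, maximize $r(x)$ subject to $r(x)\geq\delta$ and $\dist_F(x,x_j)\geq3r_j$ for all earlier $j$, and stop if no point qualifies.
By compactness, the maxima exist and the process stops.
Note that $r_1\geq r_2\geq\cdots$.
Let $B_i$ be the intersection of $S$ with the closed disk of radius $r_i$ about $x_i$.
This is a convex subset of $F$ that touches some $A_l$, and we attach $x_i$ to one such $l$.
If $\Delta$ is the diameter of $S$, then $B_i$ contains the copy of $S$ scaled by $r_i/\Delta$ about $x_i$.
Since $|S|\geq\frac\pi4\rho_0\Delta^2$, we get $|B_i|\geq\frac\pi4\rho_0r_i^2$.

Consider the following functions on $F$, listed in any fixed order:
\[
f_i(y):=\dist_F(y,x_i)-3r_i,\qquad\phi_l(y):=\dist_F(y,\partial A_l)-\delta.
\]
Since the selection stopped, at least one of them is negative at each $y\in F$.
Assign $y$ to the first function that attains the minimum at $y$.
Let $\mathscr{D}_l$ consist of the interior of $A_l$, the points assigned to $\phi_l$, and the points assigned to those $f_i$ for which $x_i$ is attached to $l$.

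We claim that all of $B_i$ is assigned to $f_i$.
Indeed, for $y\in B_i$, we have $f_i(y)\leq-2r_i$, whereas $\phi_l(y)\geq-\delta\geq-r_i$ for every $l$, and
\[
f_j(y)\geq3\max\{r_i,r_j\}-r_i-3r_j\geq-r_i\qquad\text{for }j\neq i.
\]
Next, suppose $y$ is assigned to $f_i$, and follow a shortest path from $y$ to $x_i$.
Along this path, $f_i$ decreases at unit speed and no other function decreases faster, so the whole path is assigned to $f_i$.
The same holds for $\phi_l$ and shortest paths to $\partial A_l$.
Since $B_i$ touches $A_l$ whenever $x_i$ is attached to $l$, each $\mathscr{D}_l$ is path-connected.

Finally, let $t$ be the largest $r_i$ with $x_i$ attached to $l$, or $t=\delta$ if there is none.
The area bound holds because $\mathscr{D}_l$ contains $C_l$ and every attached $B_i$.
A point assigned to an attached $f_i$ lies within $3r_i+r_i+\delta\leq5t$ of $C_l$, and every other point of $\mathscr{D}_l$ lies within $2\delta$ of $C_l$.
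\end{proof}

Suppose that $C_l$ has Reock score at least $\rho$.
Its perimeter is at most that of its smallest enclosing disk, and hence at most $2\sqrt{\pi|C_l|/\rho}$.
For the drawing in Lemma~\ref{lem.vitali}, Steiner's formula then gives
\[
|\hull(\mathscr{D}_l)|
\leq|C_l|+10t\sqrt{\pi|C_l|/\rho}+25\pi t^2
\leq\Big(1+\frac{20}{\sqrt{\rho_0\rho}}+\frac{100}{\rho_0}\Big)|\mathscr{D}_l|
\leq\frac{121}{\rho_0\sqrt\rho}\,|\mathscr{D}_l|,
\]
which proves (a).
For (b), John's theorem~\cite{John} provides an affine map after which $S$ contains a unit disk and lies in a disk of radius $2$.
We may then apply the same estimate with $\rho_0=\frac14$ and $\rho=\frac\theta{4k}$ to obtain a score of at least $\sqrt{\theta/k}/968$.
This completes the proof of Theorem~\ref{thm.remedies}.

Three gaps remain.
We do not know the correct constant in Theorem~\ref{thm.main}, whether contiguous drawings can always gain the factor of $\log k$, or whether the logarithm in Theorem~\ref{thm.remedies}(c) is needed.

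\begin{thebibliography}{WW}

\bibitem{AS}
A.\ Akopyan, E.\ Segal-Halevi,
Counting blanks in polygonal arrangements,
SIAM J.\ Discrete Math.\ 32 (2018), arXiv:1604.00960.

\bibitem{ERS}
H.\ Edelsbrunner, A.\ D.\ Robison, X.-J.\ Shen,
Covering convex sets with non-overlapping polygons,
Discrete Math.\ 81 (1990) 153--164.

\bibitem{John}
F.\ John,
Extremum problems with inequalities as subsidiary conditions,
Studies and Essays Presented to R.\ Courant on his 60th Birthday, Interscience, 1948, 187--204.

\bibitem{KMV}
R.\ Kueng, D.\ G.\ Mixon, S.\ Villar,
Fair redistricting is hard,
arXiv preprint arXiv:1808.08905 (2018).

\bibitem{Niemi}
R.\ G.\ Niemi, B.\ Grofman, C.\ Carlucci, T.\ Hofeller,
Measuring compactness and the role of a compactness standard in a test for partisan and racial gerrymandering,
J.\ Politics 52 (1990) 1155--1181.

\bibitem{Pinchasi}
R.\ Pinchasi,
On the perimeter of $k$ pairwise disjoint convex bodies contained in a convex set in the plane,
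Combinatorica 37 (2017) 99--125.

\bibitem{Reock}
E.\ C.\ Reock,
Measuring compactness as a requirement of legislative apportionment,
Midwest J.\ Political Sci.\ 5 (1961) 70--74.

\bibitem{RS}
C.\ A.\ Rogers, G.\ C.\ Shephard,
Convex bodies associated with a given convex body,
J.\ London Math.\ Soc.\ 33 (1958) 270--281.

\end{thebibliography}
\end{document}
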